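# What an Independent Batch Buys: Sharp Noise-Floor Exponents for Memoryless Span Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model building (SMB) and stochastic line search try a long gradient step and repair it with information gathered in the same iteration. We ask how insensitive to the step length such a method can be. We consider smooth nonconvex batch losses in arbitrary dimension, with gradient variance at most σ². The methods are deterministic memoryless span methods that use b independent batches per iteration and keep the usual guarantee when well tuned. Suppose the step length is too large by a factor Λ, and each iteration makes polylog(Λ) evaluations. For fixed b, the smallest squared gradient norm that can be guaranteed in polynomially many iterations is, up to logarithmic factors, Λ²σ² if b = 1 and Λ^{1/b}σ² if b ≥ 2. Improving either exponent takes exp(Λ^{Ω(1)}) iterations. A new algorithm, which is given Λ but not σ, attains both exponents. The one-batch lower bound also covers SMB with arbitrary parameter groups, and its independent-batch variant SMBi with one group.

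---

Stochastic gradient descent (SGD) with step length $1/L$ reduces the squared gradient norm of an $L$-smooth objective to the order of the gradient variance $\sigma^2$. Since $L$ is rarely known, one would like a method that tolerates a much longer step $\alpha$. The SMB algorithm of Birbil et al. (2021) is designed for this purpose. It tests the step $-\alpha g$ on the current batch and, if the test fails, replaces it by the minimizer of a local model. Only the iterate is passed to the next iteration. For the variant SMBi, which builds the model on a second batch, the authors state a bound of the form $O(1/T)+\sigma^2$ for step lengths below $2/L$. They also observe robustness to the step length in experiments and leave its theory open. We determine how far such a bound can extend to $\Lambda=\alpha L\gg1$, whatever model is built.

The closest negative results concern particular rules. The nonconvex guarantee of Vaswani et al. (2019) for same-batch Armijo line search needs a maximal step of order at most $1/L$. Vaswani et al. (2022) show that this rule is biased on a pair of quadratics, and Orabona and D'Orazio (2025) prove nonconvergence results for Polyak steps. Yang et al. (2023) show that untuned SGD can pay exponentially in $L$. Schaipp et al. (2026) bound the step length sensitivity of model-based methods from above; without convexity, their analysis limits the step by the weak convexity constant. None of these works identifies what the best memoryless rule can achieve.

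Independent batches have also been used before. Vaswani et al. (2019, Appendix F) select the step length on a separate batch. Zhang et al. (2026) accept or reject a step on a separate batch under relative noise assumptions, and our algorithm uses the same validation idea. Paquette and Scheinberg (2020) and Jin et al. (2021) carry the step length from one iteration to the next. Such memory makes a real difference: AdaGrad-Norm stores one number and reaches any accuracy in polynomial time without tuning (Faw et al., 2022).

Our lower bounds use the zero-chain technique and a radial confinement in the manner of Carmon et al. (2020). They also use a maximum with offsets, as in Nemirovski and Yudin (1983), and rare samples, as in Arjevani et al. (2023). We need a chain whose Lipschitz constant is almost as small as its guaranteed gradient norm. The Lipschitz chain of Kornowski (2026) is the closest construction we know, but there the ratio grows polynomially with the length. We give a smooth chain of length $N$ with ratio $O(\sqrt{\log N})$.

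We make the following contributions. We show that the optimal noise floor is $\Lambda^{\theta_b}\sigma^2$, up to logarithmic factors, for the methods defined in Section 1, where
$$\theta_1=2,\qquad \theta_b=1/b\quad(b\ge2).$$
A second batch therefore lowers the exponent from $2$ to $1/2$, but no fixed number of batches brings it to zero. The lower bounds apply to the best iterate over an exponentially long run. We also show that SMBi with one parameter group does not obtain this benefit, because it consults its second batch only after the first has rejected the step.

## 1. Memoryless Methods with Independent Batches.

We minimize $f(x)=\mathbb E[F(x)]$, where $F$ is the loss of a random batch. Every method starts from $x_1=0$, and we write
$$T_\epsilon=\min\{k:\|\nabla f(x_k)\|\le\epsilon\}.$$
At iteration $k$, a *$(b,q)$-method* draws fresh independent losses $F_1,\dots,F_b$ and makes at most $q$ evaluations. An evaluation returns the value and gradient of one of these losses at one point. The first $b$ evaluations are made at $x_k$ and give $g^j=\nabla F_j(x_k)$.

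In a *memoryless span method*, every further evaluation point, and also $x_{k+1}$, equals $x_k$ plus a linear combination of the gradients received so far in that iteration. All decisions are deterministic functions of the inner products of these gradients and the observed differences $F_j(y)-F_j(x_k)$. The same rule is used in every iteration and on every problem.

To cover parameter groups as well, we introduce a second class. Given $0<\kappa\le1/2$, call an iteration *flat* if, for every $j$, we have $\|g^j-g^1\|\le\kappa\|g^1\|$ and $\nabla F_j$ is constant on $x_k+\mathbb R^S$. Here $S$ is the union of the supports of $g^1,\dots,g^b$. The class is defined by two conditions.

**(M1)** Every evaluation point, and also $x_{k+1}$, differs from $x_k$ only in coordinates where some gradient received earlier in iteration $k$ is nonzero.

**(M2)** In a flat iteration, $x_{k+1}=x_k-\sum_jt_jg^j$ with $\sum_jt_j\ge\alpha$.

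Condition (M2) says that the method takes its nominal step when the batches agree and show no curvature. Subject to these conditions, it may be randomized, remember the past, and even know the problem. SMB with constant step length $\alpha$, any parameter groups and Armijo constant below one satisfies both conditions with $b=1$. So does Armijo backtracking restarted from $\alpha$.

We now describe the algorithm that attains our bounds. Its inputs are $b$, $\alpha$ and $\Lambda\ge2$. Put
$$\bar L=\Lambda/\alpha,\qquad J=\lceil\log_2(8\Lambda)\rceil,\qquad t_i=2^{-i}\alpha\quad(0\le i\le J).$$
We call the $t_i$ grid points. At the current point $x$, for a function $F$ with $d=\nabla F(x)$, define the relative error of the linear model by
$$\rho_F(t)=\frac{\big|F(x-td)-F(x)+t\|d\|^2\big|+\|\nabla F(x-td)-d\|^2/\bar L}{t\|d\|^2},$$
with $\rho_F=0$ if $d=0$. The grid point $t_i$ is *admissible* for $F$ if
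$$\max_{i\le l\le J}\rho_F(t_l)\le\frac14+\frac{i}{4J}.$$
Admissibility passes to smaller grid points. Let $\tau(F)$ be the largest admissible one. The tolerance tightens as the step grows, which makes $\tau(F)$ stable under small perturbations of $F$.

> **Algorithm 1: Propose and validate.** At the iterate $x$:
>
> 1. Draw $F_1,\dots,F_b$. Compute $g=\nabla F_1(x)$ and $\tau(F_1)$.
> 2. Batch $j\ge2$ *accepts* a grid point $t$ if $\|\nabla F_j(x)-g\|\le\|g\|/2$ and $F_j(x-tg)\le F_j(x)-t\|g\|^2/4$.
> 3. Move to $x^+=x-tg$, where $t$ is the largest grid point at most $\tau(F_1)$ that batches $2,\dots,b$ all accept. Use $t=0$ if there is none.

This is a memoryless span method with $q=b(J+2)$. It also satisfies (M1) and (M2), since it takes the step $-\alpha g$ in a flat iteration.

**A small example.** Let $F(z)=\frac L2\sum_{j\ne i}z_j^2\pm\sigma z_i$ on $\mathbb R^n$, with a random index $i$ and a random sign. At the origin, a single batch sees no curvature. SMB takes its full step and lands at a point with gradient norm $(1-1/n)\Lambda\sigma$. This suggests $\theta_1=2$.

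The other exponents have a similar informal explanation. At gradient norm $G$, the variance bound allows a fraction $p\approx\sigma^2/G^2$ of the batches to be entirely misleading. All $b$ batches mislead with probability $p^b$, at a cost of about $\alpha G^2$. An ordinary iteration may gain only $G^2/L$. The two effects balance at $G^2\approx\Lambda^{1/b}\sigma^2$.

## 2. Convergence Analysis.

We use the following assumptions.

**Assumption 1:** Every realization of $F$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le\Delta$.

**Assumption 2:** For every $x$, $\mathbb E[\nabla F(x)]=\nabla f(x)$ and $\mathbb E\|\nabla F(x)-\nabla f(x)\|^2\le\sigma^2$.

Let $\mathcal P(L,\sigma,\Delta)$ be the class of such problems, in any finite dimension. In the notation of Birbil et al. (2021), $\sigma^2=M^2/m$; their proof also uses smoothness of the batch losses. The letters $C$ and $c$ denote positive absolute constants. All three theorems are proved in the Appendix.

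**Theorem 1.** *Run Algorithm 1 on a problem in $\mathcal P(L,\sigma,\Delta)$ with $1\le\alpha L\le\Lambda$. If $\epsilon>0$ and*
$$\epsilon^2\ge C\,b\,(\log\Lambda)^3\min\{\Lambda^{\theta_b},(\alpha L)^2\}\,\sigma^2,$$
*then $\mathbb E[T_\epsilon]\le1+CL\Delta/\epsilon^2$.*

Above the floor, the algorithm thus matches the iteration bound of gradient descent tuned to the true $L$.

## 3. Lower Bounds.

**Theorem 2.** *Let $\Lambda=\alpha L\ge2$ and $\epsilon\ge\sigma>0$, and let $T\ge2$ be an integer. Suppose that*
$$\frac{\epsilon^2}{\sigma^2}\le
\begin{cases}
\dfrac{c\,\Lambda^2}{q\log(qT)}, & b=1,\\[3mm]
\dfrac{c}{\log\Lambda}\left(\dfrac{\kappa\Lambda}{bq\log T}\right)^{1/b}, & b\ge2.
\end{cases}\tag{1}$$
*Then there is a problem in $\mathcal P(L,\sigma,\Delta)$, with finitely many realizations of $F$ and $L\Delta/\epsilon^2\le C\Lambda^2\log(qT)$, on which every $(b,q)$-method satisfying (M1) and (M2) has*
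$$\mathbb P(T_\epsilon>T)\ge3/4.$$
*The statement for $b=1$ and $q=4$ also holds for SMBi with one parameter group, constant step length $\alpha$ and Armijo constant below one.*

One might hope to escape this bound by giving up (M2). For memoryless span methods, the next theorem shows that this would also give up the guarantee in the well-tuned case.

**Theorem 3.** *Let $\alpha>0$ and $K\ge4$. Suppose that a memoryless span $(b,q)$-method satisfies*
$$\mathbb P\Big(T_\epsilon\le1+\frac{K\Delta}{\alpha\epsilon^2}\Big)\ge\frac12\tag{2}$$
*on $\mathcal P(1/\alpha,\sigma,\Delta)$, for all $\sigma,\Delta>0$ and all $\epsilon^2\ge K\sigma^2$. Then Theorem 2 holds for this method with $\alpha$ replaced by $\alpha/(4K)$ and with $\kappa=K^{-1/2}$.*

By Theorem 1 and Markov's inequality, Algorithm 1 satisfies (2) with $K=O(b\log^3\Lambda)$. Substituting $T=\lceil\exp(\Lambda^{\delta/2})\rceil$ in Theorem 3 shows that its exponents are optimal.

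**Corollary 4.** *Fix $b$ and $0<\delta\le\theta_b$. For each $\Lambda$, take any memoryless span $(b,q)$-method satisfying (2), with $q$ and $K$ bounded by a fixed polynomial in $\log\Lambda$. Put $L=\Lambda/\alpha$ and $\epsilon^2=\Lambda^{\theta_b-\delta}\sigma^2>0$. For all large $\Lambda$, some problem in $\mathcal P(L,\sigma,\Delta)$ with $L\Delta/\epsilon^2\le C\Lambda^3$ forces $T_\epsilon>\exp(\Lambda^{\delta/2})$ with probability at least $3/4$.*

The constants in Theorems 1–3 do not depend on $b$. For the same class of methods, order $\log\Lambda/\log\log\Lambda$ batches per iteration are therefore necessary and sufficient for a floor of $\operatorname{polylog}(\Lambda)\sigma^2$.

## 4. Conclusion.

For the methods considered here, the number of independent batches determines the exponent of the best possible noise floor. A better model cannot lower the exponent $2$ for one batch. With $b\ge2$ batches, validating long steps attains the exponent $1/b$, and this is optimal.

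These are worst-case statements. The dimension of the hard problems grows with the horizon, and their batch losses need not be bounded below, although $f$ is. We treat each batch as a single sample, so the dependence on the batch size under stronger assumptions on individual samples remains open. We also leave open whether the exponent $1/b$ can be attained without knowing $\Lambda$.

## References

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214.

Birbil, Ş. İ., Martin, Ö., Onay, G., and Öztoprak, F. (2021). Bolstering stochastic gradient descent with model building. arXiv:2111.07058.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120.

Faw, M., Tziotis, I., Caramanis, C., Mokhtari, A., Shakkottai, S., and Ward, R. (2022). The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. In *COLT*.

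Jin, B., Scheinberg, K., and Xie, M. (2021). High probability complexity bounds for adaptive step search based on stochastic oracles. arXiv:2106.06454.

Kornowski, G. (2026). The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Orabona, F. and D'Orazio, R. (2025). New perspectives on the Polyak stepsize: Surrogate functions and negative results. arXiv:2505.20219.

Paquette, C. and Scheinberg, K. (2020). A stochastic line search method with expected complexity analysis. *SIAM Journal on Optimization*, 30(1):349–376.

Schaipp, F., Gower, R. M., and Taylor, A. (2026). Step-size stability in stochastic optimization: A theoretical perspective. arXiv:2602.09842.

Vaswani, S., Dubois-Taine, B., and Babanezhad, R. (2022). Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. In *ICML*.

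Vaswani, S., Mishkin, A., Laradji, I., Schmidt, M., Gidel, G., and Lacoste-Julien, S. (2019). Painless stochastic gradient: Interpolation, line-search, and convergence rates. arXiv:1905.09997.

Yang, J., Li, X., Fatkhullin, I., and He, N. (2023). Two sides of one coin: The limits of untuned SGD and the power of adaptive methods. In *NeurIPS*.

Zhang, W., Gao, W., Ye, Y., and Udell, M. (2026). Stochastic gradient methods with online scaling. arXiv:2609.11751.

---

# APPENDIX

## Proof of Theorem 1

We may assume $\sigma>0$. Fix $x$, put $v=\nabla f(x)$, $G=\|v\|$ and $p=\sigma^2/G^2$, and suppose $G>\epsilon$. It suffices to prove
$$\mathbb E f(x^+)\le f(x)-cG^2/L.\tag{3}$$
Indeed, summing (3) over $k<\min\{T_\epsilon,n\}$ and letting $n\to\infty$ gives $c\epsilon^2\,\mathbb E[T_\epsilon-1]\le L\Delta$. By choosing the constant in the theorem large, we can make $bJ^3p$ smaller than any prescribed absolute constant.

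Below, $t$ always denotes a grid point. Note that $1/16<\bar Lt_J\le1/8$. Every $L$-smooth function satisfies $\rho_F(t)\le\frac32Lt$, so every $t\le1/(6L)$ is admissible for both $f$ and $F_1$. This includes $t_J$ and a grid point $t_*\in(1/(12L),1/(6L)]$. Write $\tau_1=\tau(F_1)$. By admissibility,
$$F_1(x-tg)\le F_1(x)-t\|g\|^2/2\qquad(t\le\tau_1).\tag{4}$$

Let $D=F_1-f$. We measure its size along the deterministic ray by the random variable $X\ge0$ defined by
$$G^2X^2=\|\nabla D(x)\|^2+\sum_t\Big(\|\nabla D(x-tv)\|^2+\frac1t\int_0^t\|\nabla D(x-uv)\|^2\,du\Big).$$
Then $\mathbb EX^2\le3Jp$ and $\|g-v\|\le GX$. Going from $x$ to $x-tv$ and then to $x-tg$, and using that $D$ is $2L$-smooth, we obtain
$$|D(x-tg)-D(x)|\le tG^2(X+X^2+LtX^2).\tag{5}$$

**One batch.** Combine (4) and (5) with $\|g\|^2\ge G^2(1-2X)$ and $2X\le\frac14+4X^2$. This gives
$$f(x^+)-f(x)\le\tau_1G^2\big(-\tfrac14+(5+\alpha L)X^2\big)\le-\frac{G^2}{48L}+6\alpha^2LG^2X^2.$$
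The last term has expectation at most $18J\alpha^2L\sigma^2$, and (3) follows. From now on, $b\ge2$.

**The effect of validation.** Call $t$ *good* if $f(x-tg)\le f(x)-\frac38t\|g\|^2$. Let $\hat t$ be the largest good $t\le\tau_1$, or zero if there is none. Let $\mathcal B$ be the event that some $t\le\tau_1$ is not good. With $\Gamma=\mathbb E[\hat t\,\mathbf 1\{X\le1/8\}]$, we claim that
$$\mathbb Ef(x^+)-f(x)\le-\frac{G^2\Gamma}{21}+16\alpha\sigma^2(256p)^{b-2}\,\mathbb P(\mathcal B).\tag{6}$$

Condition on $F_1$. The case $g=0$ contributes nothing, so let $g\ne0$ and put
$$d_t=\frac{f(x-tg)-f(x)}{t\|g\|}+\frac{\|g\|}4.$$
Thus $t$ is good exactly when $d_t\le-\|g\|/8$. The function value test of batch $j$ reads $d_t+Y_{j,t}\le0$. Here $Y_{j,t}$ is the average directional derivative of $F_j-f$ along a fixed segment, so $\mathbb EY_{j,t}^2\le\sigma^2$. If $t'$ is the selected step length, then
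$$f(x^+)-f(x)\le-\frac{t'\|g\|^2}8+\sum_{t\le\tau_1:\ d_t>\|g\|/8}t\|g\|d_t\,\mathbf 1\{\text{batches }2,\dots,b\text{ accept }t\}.$$

The sum is empty outside $\mathcal B$. For a term in the sum, batch 2 accepts with probability at most $\sigma^2/d_t^2$, and $t\|g\|\sigma^2/d_t\le8t\sigma^2$. Each remaining batch accepts independently with probability at most $256p$. For $\|g\|\ge G/2$ this follows from the same bound $\sigma^2/d_t^2$. For $\|g\|<G/2$, acceptance requires $\|g^j\|<3G/4$, which has probability at most $16p$. Since the grid points sum to at most $2\alpha$, we obtain the last term of (6).

If $X\le1/8$, then $\|g\|\ge7G/8$. A batch then fails the gradient test with probability at most $16p$. It fails the value test at $\hat t>0$ with probability at most $64\sigma^2/\|g\|^2\le84p$. Hence $t'\ge\hat t$ with probability at least $1-100bp\ge1/2$. This proves (6).

When $X\le1/8$, we also have $\langle v,g\rangle\ge\frac67\|g\|^2$, so $t_*$ is good by smoothness. As $\mathbb P(X>1/8)\le192Jp\le1/2$, it follows that
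$$\Gamma\ge1/(24L).\tag{7}$$
If the minimum in the theorem equals $(\alpha L)^2$, then (6) and (7) already give (3). It remains to treat the case $p\le1/(C'J^3\Lambda^{1/b})$, where $C'$ is a large absolute constant.

**Stability of the proposal.** Fix $t$ and put $\beta=X\sqrt{\bar Lt}$, so that $X\le4\beta$. Define
$$A=\frac{f(x-tv)-f(x)+tG^2}{tG^2},\qquad U=\frac{\|\nabla f(x-tv)-v\|}{G\sqrt{\bar Lt}},$$
$$A_1=\frac{F_1(x-tg)-F_1(x)+t\|g\|^2}{tG^2},\qquad U_1=\frac{\|\nabla F_1(x-tg)-g\|}{G\sqrt{\bar Lt}}.$$
Then $\rho_f(t)=|A|+U^2$ and, for $g\ne0$, $\rho_{F_1}(t)=(|A_1|+U_1^2)G^2/\|g\|^2$. Smoothness and the definition of $X$ give
$$|U_1-U|\le\frac{X(2+\bar Lt)}{\sqrt{\bar Lt}}\le33\beta,\qquad
|f(x-tg)-f(x-tv)|\le tG^2\big(X+\beta U+\beta^2/2\big).$$
For $\beta\le1$ we also have $\big|\|g\|^2/G^2-1\big|\le C\beta$. Together with (5), these estimates yield $|A_1-A|\le C\beta(1+U)$. If $\beta\le1$ and one of $\rho_f(t),\rho_{F_1}(t)$ is at most $1/2$, then $A,A_1,U,U_1$ are all bounded by an absolute constant.

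Consequently, there is an absolute $c_0>0$ such that $\beta\le c_0/J$ implies both of the following:

(i) $X\le1/8$ and $|D(x-tg)-D(x)|\le t\|g\|^2/8$. By (4), $t$ is therefore good if $t\le\tau_1$.

(ii) If one of $\rho_f(t),\rho_{F_1}(t)$ is at most $1/2$, then they differ by at most $1/(4J)$.

Now set
$$s_0=\frac{c_0^2}{24J^3p\bar L},\qquad s=\min\{\tau(f),s_0\},\qquad \mathcal G=\big\{X\sqrt{4\bar Ls}\le c_0/J\big\}.$$
We have $s\ge t_J$, and Markov's inequality gives $\mathbb P(\mathcal G^c)\le s/(2s_0)\le1/2$. On $\mathcal G$, statements (i) and (ii) hold for every $t\le4s$.

Let $t_i$ be the largest grid point at most $s$. It is admissible for $f$. On $\mathcal G$, the point $t_{\min\{i+1,J\}}$ is then admissible for $F_1$ by (ii), and good by (i). Thus $\hat t\ge s/4$ on $\mathcal G$, and
$$\Gamma\ge s/8.\tag{8}$$

Next we show that $\mathbb P(\mathcal B)\le s/s_0$. This is trivial if $s=s_0$. Otherwise $s=\tau(f)=t_i$. On $\mathcal G$ we must have $\tau_1\le2s$, because admissibility of $t_{i-2}$ for $F_1$ would make $t_{i-1}$ admissible for $f$ by (ii). By (i), every $t\le\tau_1$ is then good. Hence $\mathcal B\subseteq\mathcal G^c$, which gives the bound.

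The last term of (6) is therefore at most
$$c_0^{-2}J^3\Lambda(256p)^b\,sG^2\le\frac{256}{c_0^2C'}\,sG^2.$$
By (8), this is at most $G^2\Gamma/42$ when $C'$ is large. Now (7) gives (3). ∎

## Proof of Theorem 2

Fix a nondecreasing $C^2$ function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\chi(u)=1-\vartheta(u-1)$. All functions below have locally Lipschitz gradients, so Hessian bounds need only hold almost everywhere.

### A chain with bounded gradient

**Lemma 5.** *For every $N\ge2$ there is a function $h:\mathbb R^N\to\mathbb R$ with $h(0)\le0$ and the following properties.*

*(a) Both $h$ and $\nabla h$ are $C$-Lipschitz.*

*(b) If $0\le k\le N$ and $w_j=0$ for all $j>k$, then $\partial_jh(w)=0$ for all $j>k+1$, and $h(w)\ge-(k+2)$.*

*(c) If $w_N=0$, then $\|\nabla h(w)\|\ge c/\sqrt{\log N}$ and $\langle\nabla h(w),w\rangle\ge-C_0N\|\nabla h(w)\|$, where $C_0\ge1$ is absolute.*

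*Proof.* Use the convention $w_0=1$, and set $\tilde w_j=(w_j+2\vartheta(w_{j-1}))_+$. Define the tails $v_s=(0,\dots,0,\tilde w_s,\dots,\tilde w_N)$, with $v_{N+1}=0$, and let $r_s=\sqrt{1+\|v_s\|^2}$. With $w_-=\max\{-w,0\}$ taken coordinatewise, put
$$h(w)=\log\sum_{s=1}^{N+1}e^{-s-r_s}+\sqrt{1+\|w_-\|^2}.$$
Since $r_s\ge1$, we have $h(0)\le\log\sum_{s\ge1}e^{-s}<0$.

The map $w\mapsto(w_j+2\vartheta(w_{j-1}))_j$ has a bounded, Lipschitz Jacobian, uniformly in $N$. The function $u\mapsto\sqrt{1+\|u_+\|^2}$ is $1$-Lipschitz and $1$-smooth. Hence each $r_s$ is $C$-Lipschitz and $C$-smooth. The gradient of a log-sum-exp is an average of the gradients, and its Hessian is an average of the Hessians plus the covariance of the gradients. This proves (a).

Let $\lambda_s\propto e^{-s-r_s}$ be probability weights, and let $u=\sum_s\lambda_sv_s/r_s$. With $u_{N+1}=0$,
$$-\partial_jh=u_j+2\vartheta'(w_j)u_{j+1}+\frac{(w_j)_-}{\sqrt{1+\|w_-\|^2}},\tag{9}$$
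and all three terms are nonnegative. Under the hypothesis of (b), $\tilde w_j=u_j=0$ for $j>k+1$, which gives the first assertion. Keeping only the term $s=\min\{k+2,N+1\}$ in the sum gives the second.

For (c), comparison with the index $N+1$ gives $\lambda_s\le e^{N+1-r_s}$. Hence
$$\sum_{s:\ r_s>4N}\lambda_sr_s\le4N^2e^{1-3N}<\frac19,\qquad\sum_{s:\ r_s>4N}\lambda_s<\frac1{14}.\tag{10}$$
If $\|w_-\|\ge1$, then (9) gives $\|\nabla h\|\ge1/\sqrt2$. Otherwise every $w_j\ge-1$, and in particular $\tilde w_1\ge1$. Let $m\le N$ be the largest index with $\|v_m\|\ge1$. Then $w_m<1$. For $m=N$ this holds by hypothesis, and for $m<N$ the contrary would force $\tilde w_{m+1}\ge1$. Thus $\tilde w_m\le3$ and $r_m\le\sqrt{11}$, so
$$\sum_{s>m}\lambda_s\le\lambda_m\frac{e^{\sqrt{11}-1}}{e-1}\le6\lambda_m.$$
The indices $s\le m$ therefore have total weight at least $1/7$. By (10), those with $1\le\|v_s\|\le4N$ have weight at least $1/14$.

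Divide the latter indices into at most $\log_2(8N)$ classes according to $2^i\le\|v_s\|<2^{i+1}$. For $s\le s'$ in the same class, $\langle v_s,v_{s'}\rangle=\|v_{s'}\|^2\ge r_sr_{s'}/4$. All other inner products are nonnegative. By (9) and the Cauchy–Schwarz inequality,
$$\|\nabla h\|^2\ge\|u\|^2\ge\frac1{4\cdot14^2\log_2(8N)}.$$

Finally, $w_j\le\tilde w_j$ and $\vartheta'(w_j)w_j\le C$, so (9) gives $-\langle\nabla h,w\rangle\le\langle u,\tilde w\rangle+C\sqrt N\|u\|$. The terms of $u$ with $r_s\le4N$ are supported on a tail of $\tilde w$ of norm at most $4N$. The other terms contribute at most $1$ to $\langle u,\tilde w\rangle$, by (10). Thus $\langle u,\tilde w\rangle\le4N\|u\|+1$. Since $\|u\|\le\|\nabla h\|$ and $1\le CN\|\nabla h\|$, the last assertion follows. ∎

### Scaling

In each case below we construct normalized losses $\hat F$, depending on a chain length $N$ and a probability $p\le1/4$. They are $C_1$-smooth and have gradient variance at most $C_1p$. With probability at least $3/4$, the first $T$ iterates have gradient norm at least $c_1/\sqrt{\log N}$. Here $C_1\ge1$ and $c_1>0$ are absolute. The actual losses are
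$$F(x)=\frac{\gamma^2}{\ell}\hat F\Big(\frac{\ell x}\gamma\Big),\qquad \ell=\frac L{C_1},\qquad\gamma=\frac{2\epsilon\sqrt{\log N}}{c_1}.$$
They are $L$-smooth, and the gradient bound becomes $2\epsilon$. In normalized coordinates, (M1) is unchanged and (M2) holds with nominal step $a=\Lambda/C_1$. The variance is at most $\sigma^2$ provided that
$$p\log N\le c'\sigma^2/\epsilon^2\tag{11}$$
for a small absolute constant $c'$. A normalized initial gap $\hat\Delta$ gives $L\Delta/\epsilon^2\le C\hat\Delta\log N$. We work in normalized coordinates and drop the hats.

### One batch

Take $N=qT$ and $p=4q/a^2$. If $c$ is small, then (1) and $\epsilon\ge\sigma$ give (11), $p\le1/4$ and $a\ge1$. Choose an integer $n\ge\max\{a^4,a^2T,16T^2\}$. For $(z,w)\in\mathbb R^n\times\mathbb R^N$, define
$$\zeta(u)=a^2\vartheta(|u|/a),\qquad Z=\sum_{i=1}^n\zeta(z_i),\qquad A=4+3a^2+Z.$$
Since $\zeta\ge0$ and $|\zeta''|\le C$, we have $(\zeta')^2\le C\zeta$, and hence $\|\nabla Z\|^2\le CZ$.

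Let $\psi$ be a nondecreasing $C^2$ function with $\psi(r)=0$ for $r\le-1$ and $\psi(r)=1+r$ for $r\ge-1/2$. The objective is
$$f(z,w)=A\,\psi\big(h(w)/A\big).$$
It is nonnegative and $f(0)\le4+3a^2$, which gives the required bound on $\Delta$. Wherever $h\ge-A/2$, we have $\nabla f=\nabla Z+\nabla h$. With $r=h/A$,
$$\nabla^2f=\psi'\nabla^2h+(\psi-r\psi')\nabla^2Z+\frac{\psi''}A(\nabla h-r\nabla Z)(\nabla h-r\nabla Z)^\top.$$
This is bounded, because $\psi'$ and $\psi-r\psi'$ are bounded, $\psi''$ is supported in $[-1,-1/2]$, and $\|\nabla Z\|^2\le CA$.

For a label $i\in\{1,\dots,n\}$ and a sign, put
$$P_{i,\pm}=-h(w)-\chi(Z/n)\zeta(z_i)\pm z_i.$$
The average over labels and signs is $\bar P=-h-\chi(Z/n)Z/n$. With probability $p$, the loss is a *decoy* $f+P_{i,\pm}$, with uniform label and sign. Otherwise it is the *ordinary* loss $f-\frac p{1-p}\bar P$. The mean is $f$.

The middle term of $P_{i,\pm}$ vanishes unless $Z\le2n$, in which case $\|\nabla Z\|^2\le Cn$. Its Hessian has norm at most $C(1+a/\sqrt n+a^2/n)\le C$. Its squared gradient norm, averaged over $i$, is at most $C\|\nabla Z\|^2(1/n+a^4/n^2)\le C$. Thus every loss is $C$-smooth, and the variance is at most $2p\,\mathbb E\|\nabla P_{i,\pm}\|^2\le Cp$.

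Let $S_k$ count the decoys in the first $k$ iterations. The process $\exp(pk/2-S_k)$ is a nonnegative supermartingale, since $e^{p/2}(1-p+p/e)\le1$. By the maximal inequality, $S_k\ge pk/2-3$ for all $k$, except with probability $e^{-3}<1/8$. The probability of a repetition among at most $2T$ labels is at most $2T^2/n\le1/8$. We work outside these two exceptional events.

We claim that after $k<T$ iterations:

- the $S_k$ coordinates of $z$ whose labels have been drawn have modulus at least $a$, and the others are zero;
- $w$ is supported on its first $qk$ coordinates.

This is true for $k=0$. If it holds for $k$, then $\nabla Z=0$ and, by Lemma 5(b),
$$A=4+3a^2+a^2S_k\ge4+2qk\ge-2h(w).\tag{12}$$

Suppose the next loss is ordinary. It depends on $z$ only through $Z$, so its $z$-gradient vanishes at the current $z$ for every $w$. By (M1), $z$ does not change. Its $w$-gradient is a multiple of $\nabla h$, so at most $q$ further coordinates of $w$ can change.

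Suppose instead that it is a decoy, whose label $i$ is new. Along the line on which only $z_i$ varies, $A$ is at least its current value and $Z\le a^2T\le n$. By (12), the gradient of the decoy equals $\pm e_i$ on this whole line. The iteration is flat, and (M2) moves $z_i$ to modulus at least $a$ and changes nothing else. This proves the claim.

Each of $x_1,\dots,x_T$ therefore satisfies (12) and has $w_N=0$. By Lemma 5(c), $\|\nabla f\|\ge\|\nabla h\|\ge c/\sqrt{\log N}$ at these points.

For SMBi, let $S_k$ and the claim refer only to first batches. A decoy as first batch passes the Armijo test, so the full step is taken. After an ordinary first batch with gradient $g$, SMBi takes either $-ag$ or $-aH'g$. By its definition in Birbil et al. (2021), $H'$ is a multiple of the identity plus a linear combination of outer products of $g'$ and $y'$, the gradient and gradient difference of the second batch. If that batch is ordinary, these vectors have no $z$-components. If it is a decoy, then $g'=\pm e_i$ is orthogonal to $g$ and $y'=0$, so $H'g$ is a multiple of $g$. In both cases $z$ is unchanged, and the same induction applies with $q=4$.

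### Two or more batches

Here a misleading step will move the iterate to the start of an unexplored copy of the chain. Take
$$N=\Big\lfloor\frac{\kappa a}{2b}\Big\rfloor,\qquad p=\Big(\frac{q\log(8T)}N\Big)^{1/b},\qquad n=4b^2T^2.$$
If $c$ is small, then (1) and $\epsilon\ge\sigma$ give $2\le N\le\Lambda$ and
$$p\le16C_1\Big(\frac{bq\log T}{\kappa\Lambda}\Big)^{1/b}\le\frac{16C_1c\,\sigma^2}{\epsilon^2\log\Lambda}.$$
Thus (11) holds and $p\le1/4$.

The variables are $y\in\mathbb R$, $z\in\mathbb R^n$, and a matrix $W$ with $N$ rows and columns indexed by $\{0,1\}^n$. We use the Frobenius norm for $W$. Define the unit vector
$$\varphi(z)=\bigotimes_{i=1}^n(\cos\omega_i,\sin\omega_i),\qquad\omega_i=\frac\pi2\vartheta(z_i/N).$$
Differentiation in $\omega_i$ rotates the $i$th factor by a right angle. The tensors obtained by rotating different sets of factors are orthonormal. It follows that, uniformly in $n$,
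$$\|D\varphi[d]\|\le C\|d\|/N,\qquad\|D^2\varphi[d,d]\|\le C\|d\|^2/N^2.\tag{13}$$

Let $R=2C_0N$, $w=W\varphi(z)$ and $\Theta(u)=\int_{-\infty}^u\vartheta$. The objective, which does not depend on $y$, is
$$f(y,z,W)=\chi\Big(\frac{\|W\|}{2R}\Big)h(w)+BR\,\Theta\Big(\frac{\|W\|}R-1\Big).$$
The first term is supported in $\|W\|\le4R$. There $|h(w)|\le CN$, and by (13) the map $(z,W)\mapsto w$ has bounded first and second derivatives. The first term therefore has gradient norm at most an absolute constant $C_2$, and a bounded Hessian. Set $B=C_2+1$. Then $f$ is $C$-Lipschitz and $C$-smooth. Also $f(0)-\inf f\le N+2$, which gives the required bound on $\Delta$.

We next show that
$$w_N=0\quad\Longrightarrow\quad\|\nabla f\|\ge c/\sqrt{\log N}.\tag{14}$$
If $\|W\|\ge2R$, the choice of $B$ gives $\|\nabla f\|\ge1$. Otherwise $\nabla_Wf=\nabla h(w)\varphi^\top+\mu W$, where $\mu\ge0$, and $\mu=0$ unless $\|W\|\ge R$. When $\|W\|\ge R$, Lemma 5(c) gives
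$$\langle\nabla h(w)\varphi^\top,W\rangle=\langle\nabla h(w),w\rangle\ge-\tfrac12\|\nabla h(w)\|\,\|W\|.$$
In either case $\|\nabla_Wf\|^2\ge\frac34\|\nabla h(w)\|^2$, and (14) follows from Lemma 5(c).

We will use two further facts, both immediate from the definition of $f$:

- $\partial f/\partial z_i=0$ whenever $z_i=0$ or $z_i\ge N$;
- $\nabla_Wf$ is everywhere a linear combination of $\nabla h(w)\varphi^\top$ and $W$.

With a uniform label $i\in\{1,\dots,n\}$, the random loss is
$$F=\begin{cases}
-(y+\kappa z_i/2)&\text{with probability }p,\\
+(y+\kappa z_i/2)&\text{with probability }p,\\
f/(1-2p)&\text{with probability }1-2p.
\end{cases}$$
Its mean is $f$, and every realization is $C$-smooth. Because $f$ is $C$-Lipschitz, the variance is
$$2p(1+\kappa^2/4)+\frac{2p}{1-2p}\|\nabla f\|^2\le Cp.$$
Except with probability $(bT)^2/(2n)=1/8$, all labels drawn in the first $T$ iterations are distinct. We work on this event.

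Call an iteration a *restart* if all $b$ losses are of the first kind. A restart is flat. By (M2), some coefficient $t_j$ is at least $a/b$. If $i$ is the label of that batch, then $z_i$ increases by at least $\kappa a/(2b)\ge N$. Let $\Omega$ be the set of columns whose $i$th bit is one.

Before this restart, label $i$ has never been drawn. By (M1) and the first fact, $z_i=0$ at all earlier iterates and evaluation points. At those points $\varphi$ vanishes on $\Omega$. By the second fact and induction, the columns of $W$ in $\Omega$ are still zero. The restart itself does not change $W$.

After the restart, $z_i\ge N$ and label $i$ is not drawn again. By (M1) and the first fact, $z_i$ stays fixed at all later iterates and evaluation points. Hence $\varphi$ is supported on $\Omega$ from then on, and $w$ depends only on those columns of $W$. The second fact and Lemma 5(b) now give, by induction on $l$, that after $l$ further evaluations those columns vanish below row $l$. Thus $w_j=0$ for $j>l$. The same induction applies from the start of the run, with $\Omega$ equal to the set of all columns.

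Consequently, $w_N\ne0$ at $x_k$ requires at least $N$ evaluations since the latest restart, or since the start if there has been none. In particular, the $\lceil N/q\rceil$ iterations preceding $k$ must exist and contain no restart. Iterations are restarts independently with probability $p^b$. The probability that such a window occurs for some $k\le T$ is therefore at most
$$T\exp(-p^bN/q)=1/8.$$
With probability at least $3/4$, (14) thus applies to all of $x_1,\dots,x_T$. ∎

## Proof of Theorem 3

A memoryless span method satisfies (M1). The proof of Theorem 2 uses (M2) only in flat iterations where $g^1,\dots,g^b$ have a Gram matrix of the form
$$\gamma^2\big(\mathbf 1\mathbf 1^\top+\tfrac{\kappa^2}4I\big),\qquad\gamma>0.\tag{15}$$
For $b=1$, every nonzero gradient has such a Gram matrix.

In a flat iteration, every received gradient is one of the $g^j$, and the value differences are those of affine functions. By induction over the evaluations, all decisions of the method depend only on (15). Its step is therefore $-\sum_jt_jg^j$, with coefficients depending only on $\gamma$. It suffices to show that $S=\sum_jt_j\ge\alpha/(4K)$ when $\kappa=K^{-1/2}$.

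For $R>0$, consider the losses
$$F(y,z)=-\gamma y+\frac{(y-R)_+^2}{2\alpha}\pm\frac{\gamma\kappa}2z_i,$$
with a uniform sign and a uniform label $i\in\{1,\dots,n\}$. This problem belongs to $\mathcal P(1/\alpha,\sigma,\Delta)$ with $\sigma=\gamma\kappa/2$ and $\Delta=\gamma R+\alpha\gamma^2/2$. Take $\epsilon=\gamma/2$, so that $\epsilon^2=K\sigma^2$. A point with $\|\nabla f\|\le\epsilon$ must have $y>R$.

By (2), the method reaches $y>R$ within $4K\Delta/(\alpha\gamma^2)$ steps with probability at least $1/2$. For large $n$, it does so with positive probability while all labels drawn are distinct.

Let $R_0$ be the largest displacement in $y$ among the evaluation points of an iteration in which the quadratic term is absent and the labels are distinct. This number does not depend on $R$ or $n$. As long as $y\le R-R_0$, the method receives affine replies with Gram matrix (15), and it changes $y$ by exactly $\gamma S$. For $R>R_0$ we conclude that $S>0$ and
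$$\gamma S\cdot\frac{4K(\gamma R+\alpha\gamma^2/2)}{\alpha\gamma^2}\ge R-R_0.$$
Letting $R\to\infty$ gives $S\ge\alpha/(4K)$. ∎
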